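# Sharp Limits on Residual-Sign Relabeling in Boosting for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two of the regression boosters of Duffy and Helmbold (2002) ask a base learner to predict the signs of the current residuals. These signs come from linear combinations of base functions, which suggests that they are easier than arbitrary labels. We determine how large an edge this structure can guarantee over all distributions.

For every $[-1,1]$-valued class of finite pseudo-dimension that distinguishes infinitely many points, the guaranteed edge on the signs of $T$-term combinations (with an intercept) is at most $1/T$. Decision stumps on the line attain this value for odd $T$. For every infinite class of classifiers with finite VC-dimension, the same construction gives a $T$-term target and a sample on which SquareLev.C needs $T^2/8$ iterations to halve its error.

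On $m$ pairwise non-proportional points where the class spans $n$ dimensions, the guaranteed edge on the signs of linear combinations is at most $\sqrt{n/m}$ times the edge on Gaussian noise, and equality can hold. For pseudo-dimension $q$ this gives $O(\sqrt{qn}/m)$, which is tight when $8\log_2(2n)\le q\le n\le m$.

**Keywords:** boosting, regression, weak learning, relabeling, lower bounds, hyperplane arrangements

## 1. Introduction

We work in the noise-free regression setting. A sample $x_1,\dots,x_m$ from a domain $X$ carries labels $y_i=g(x_i)$. A leveraging algorithm fits it with a master function $F$, a linear combination of functions from a base class $\mathcal F$. Throughout, $\mathcal F$ is a non-empty class of functions from $X$ to $[-1,1]$ that is closed under negation.

The algorithms SquareLev.C and ExpLev of Duffy and Helmbold (2002) obtain each new base function by solving a classification problem. They form the residuals $r_i=y_i-F(x_i)$, relabel the sample by $\sigma_i=\operatorname{sign}(r_i)$, and choose a distribution $D$. The base learner then looks for an $f\in\mathcal F$ with a large *edge*

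$$\sum_i D(x_i)\,\sigma_i\, f(x_i). \tag{1}$$

The convergence theorems are conditional on the edges staying large.

In classification, the corresponding condition follows from an assumption about labels alone: for each labeling from a known class, an edge is available under every distribution. Duffy and Helmbold observe that a useful base learner cannot promise this for all labelings. They argue that residual labelings are special, because the residuals lie in the span of $\mathcal F$ whenever $g$ does. They close by asking for conditions under which the constructed samples stay within the base learner's competence.

The most direct candidate is a weak learning assumption for the signs of linear combinations of base functions. We determine how strong such an assumption can be. There are three results.

The first concerns classes that distinguish infinitely many points. If such a class has finite pseudo-dimension, its guaranteed edge on the signs of $T$-term combinations is at most $1/T$ (Theorem 4.2). The bound does not involve the pseudo-dimension, and stumps on the line attain it for odd $T$. A class that exceeds $1/T$ for even one $T$ has that same edge on *all* labelings of arbitrarily large sets. So above this threshold, the assumption implies the very property that it was meant to avoid.

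The second concerns the algorithms themselves. For every infinite class of classifiers with finite VC-dimension, there are a $T$-term target and a sample on which SquareLev.C needs $T^2/8$ iterations to halve its error. On the same sample, ExpLev with parameters $\eta,\epsilon_{max}\le 1/2$ needs $T^2\ln(m)/(44\eta)$ iterations to reach maximum residual $\eta$. Both bounds hold however the base functions are chosen (Theorem 4.3).

The third concerns a fixed sample of $m$ pairwise non-proportional points, on which $\mathcal F$ spans $n$ dimensions. There is always a labeling consistent with the span, and a distribution, for which the best edge is at most $\sqrt{n/m}$ times the edge on Gaussian noise (Theorem 4.4). The constant in this inequality is exact.

Section 2 discusses earlier work. Section 3 gives the definitions and two consequences for boosting. Section 4 states and proves the main theorems, Section 5 gives matching examples, and Section 6 concludes.

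## 2. Relation to other work

### 2.1. Classification

The analysis of AdaBoost (Freund & Schapire, 1997) needs an edge for one fixed labeling. Alon, Gonen, Hazan, and Moran (2023) ask how many points a class of classifiers can label *arbitrarily* with edge $\gamma$, and call this number the $\gamma$-VC dimension. Using discrepancy theory, they bound it by $O_q(\gamma^{-2q/(q+1)})$ for VC-dimension $q$. Da Cunha, Larsen, and Zou (2026) prove the bound $O(q/\gamma^2)$ and show that it is tight for $q=\Omega(\log(1/\gamma))$.

These are the strongest earlier bounds that we know for our question. They apply because $T$ linearly independent functions can give arbitrary signs to some $T$ points. For classifiers of VC-dimension $q$, the comparison is as follows.

| Labelings | From the $\gamma$-VC dimension | This paper |
|---|---|---|
| $T$ terms, infinite class | $O(\sqrt{q/T})$ and $O_q(T^{-1/2-1/(2q)})$ | $1/T$ |
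| span of dimension $n$ on $m$ non-proportional points | $O(\sqrt{q/n})$ and $O_q(n^{-1/2-1/(2q)})$ | $O(\sqrt{qn}/m)$ |

Our second bound also covers real-valued classes. Unlike the bounds beside it, it decreases with $m$ when $n$ is fixed.

### 2.2. Regression

Fitting base functions to modified labels is the basis of gradient boosting (Friedman, 2001). Section 2.3 of Duffy and Helmbold (2002) shows that a positive edge exists for their algorithms when the target is in the span of $\mathcal F$ and some residual is non-zero. They note that this does not keep the edge away from zero. Our results quantify that gap and leave their conditional theorems intact.

### 2.3. Geometry and combinatorics

The limit construction of Lemma 4.1 is the one behind spreading models of Banach spaces (Brunel & Sucheston, 1974). It is a standard fact of model theory that VC classes alternate boundedly often along an indiscernible sequence (Simon, 2015). We add a way of joining $T$ maximally alternating functions, which makes the alternation number cancel from the bound.

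Theorem 4.4 uses a Gaussian form of the classical inequality between the volume, inradius and surface area of a convex body. A related literature bounds the number of columns of a matrix in terms of its circuit imbalance or subdeterminants (Dadush et al., 2025; Kroeker & Lund, 2026; Pribytkova et al., 2026). Our hypothesis concerns margins instead, and our bound depends on the complexity of the class that attains them.

## 3. Methodology and results

For a finite set $S\subseteq X$ and a labeling $\sigma:S\to\{-1,1\}$, the *guaranteed edge* is

$$\epsilon(S,\sigma)=\min_D\ \sup_{f\in\mathcal F}\ \sum_{x\in S}D(x)\sigma(x)f(x)=\max_{z\in K_S}\ \min_{x\in S}\ \sigma(x)z(x). \tag{2}$$

Here $K_S$ is the closed convex hull of the restrictions of $\mathcal F$ to $S$, and the second equality is the minimax theorem. We say that $\mathcal F$ *distinguishes* a set of points if each two of them receive different values from some $f\in\mathcal F$.

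### 3.1. Masters with few terms

**Definition 3.1.** A *$T$-term function* has the form $h=c_0+\sum_{t=1}^T c_tf_t$, with real $c_t$ and $f_t\in\mathcal F$. A labeling $\sigma$ of $S$ is a *$T$-term labeling* if $\sigma h>0$ on $S$ for some such $h$. We write $\epsilon_T(\mathcal F)$ for the infimum of $\epsilon(S,\sigma)$ over all finite $S$ and all $T$-term labelings $\sigma$.

If $\mathcal F$ contains the constant $1$, as stumps, trees and monomials do, then a $T$-term function is a linear combination of $T+1$ base functions.

The analysis of ExpLev multiplies a potential by $1-\epsilon^2/6$ for an iteration with edge $\epsilon$. It therefore needs the squared edges to have a divergent sum. The bound $\epsilon_T\le 1/T$ rules this out for guarantees based on labels alone, whatever the target.

**Corollary 3.2.** *Suppose that $\mathcal F$ contains $1$, has finite pseudo-dimension, and distinguishes infinitely many points. Fix any target $g$. Let the numbers $\gamma_t\in[0,1]$ satisfy $\gamma_t\le\epsilon(S,\operatorname{sign}(g-F))$ for every combination $F$ of at most $t-1$ base functions and every finite $S$ on which $g-F$ has no zero. Then $\gamma_t\le 1/(t-2)$ for $t\ge3$, and*

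$$\prod_{t=1}^\infty\left(1-\gamma_t^2/6\right)>\frac12 .$$

Thus such guarantees, inserted into that progress bound, cannot certify that the potential is ever halved.

### 3.2. Finite samples

**Definition 3.3.** Let $S=\{x_1,\dots,x_m\}$, and let $V\subseteq\mathbb R^m$ be the span of the restrictions of $\mathcal F$ to $S$. The points of $S$ are *non-proportional* if the $m$ coordinate functionals are non-zero and pairwise non-proportional on $V$. A labeling is *consistent* if it is the sign vector of some $v\in V$ with no zero entry. Define

$$\epsilon_{span}(S)=\min_{\sigma\text{ consistent}}\epsilon(S,\sigma),\qquad
\epsilon_{noise}(S)=\frac{\mathbf E\sup_{f\in\mathcal F}\sum_i\xi_if(x_i)}{\mathbf E\sum_i|\xi_i|},$$

where the $\xi_i$ are independent standard Gaussians.

If $1\in\mathcal F$, then points are non-proportional exactly when $\mathcal F$ distinguishes them. The quantity $\epsilon_{noise}$ is a weighted average of the best edge when the residuals are pure noise, with $\sigma_i=\operatorname{sign}(\xi_i)$ and $D(x_i)\propto|\xi_i|$. Comparing the two quantities gives a finite counterpart of Corollary 3.2.

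**Corollary 3.4.** *There is an absolute constant $C$ with the following property. Suppose that $\mathcal F$ contains $1$ and has pseudo-dimension at most $q$. If $\epsilon_T(\mathcal F)\ge\epsilon>0$ for some $T\ge Cq/\epsilon^2$, then $\mathcal F$ distinguishes at most $Cq/\epsilon^2$ points.*

The bound of da Cunha et al. (2026) has the same order, but it concerns sets on which *every* labeling has edge $\epsilon$. Corollary 3.4 bounds the entire domain, up to indistinguishable points, using only $T$-term labelings.

## 4. Proofs of main results

### 4.1. Infinite domains

We first pass to a sequence of points along which the behavior of $\mathcal F$ depends, in the limit, only on order. Given a sequence $x_1,x_2,\dots$ and indices $I=\{i_1<\dots<i_\ell\}$, let $Q(I)$ be the closure of

$$\{(f(x_{i_1}),\dots,f(x_{i_\ell})):f\in\mathcal F\}.$$

**Lemma 4.1.** *Suppose that $\mathcal F$ distinguishes infinitely many points. Then there are a sequence of points distinguished by $\mathcal F$ and compact sets $P_\ell\subseteq[-1,1]^\ell$, whose elements we call patterns, such that:*

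*(a) For $|I|=\ell$, the sets $Q(I)$ tend to $P_\ell$ in Hausdorff distance as $\min I\to\infty$.*

*(b) The projection of $P_L$ onto any $\ell$ of its coordinates, kept in order, is $P_\ell$.*

*(c) Let $p^1,\dots,p^T\in P_\ell$, and suppose that $c_0+\sum_tc_tp^t$ has no zero entry and has sign vector $\sigma$. Then for every distribution $D$ on $\{1,\dots,\ell\}$, some $w\in P_\ell$ satisfies $\sum_jD_j\sigma_jw_j\ge\epsilon_T(\mathcal F)$.*

**Proof:** See Appendix. □

By (b), every subsequence of a pattern is a pattern. Also by (b), a pattern can be placed at any prescribed positions of a longer pattern.

**Theorem 4.2.** *Suppose that $\mathcal F$ distinguishes infinitely many points. Then at least one of the following holds.*

*(i) $\epsilon_T(\mathcal F)\le1/T$ for every $T\ge1$.*

*(ii) For every $j$ there are a set $S$ of $j$ points and a level $\theta$ such that each labeling of $S$ equals $\operatorname{sign}(f-\theta)$ for some $f\in\mathcal F$.*

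*In case (ii) the pseudo-dimension is infinite, and every labeling of each such $S$ has guaranteed edge at least $\epsilon_T(\mathcal F)$ for all $T\geq 1$.*

**Proof:** The last sentence follows from the definitions, since $f-\theta$ is a $1$-term function.

Say that a vector *alternates $k$ times about $\theta$* if it has a subsequence of $k+1$ entries lying alternately strictly above and strictly below $\theta$. Let $k$ be the supremum of this number over all patterns and all levels. We consider three cases.

*Case $k=\infty$.* Given $j$, take a pattern with $2j$ entries lying alternately above and below some $\theta$. Every sign vector of length $j$ occurs along a subsequence of it. By (b) these subsequences belong to $P_j$. By (a), any $j$ points far enough along the sequence satisfy (ii).

*Case $k=0$.* All patterns are constant, so $\sup_f|f(x_i)-f(x_{i+1})|\to0$. Since $x_i$ and $x_{i+1}$ are distinguished, giving them opposite labels is a $1$-term labeling. Under the uniform distribution its best edge tends to zero. Hence $\epsilon_T(\mathcal F)=0$ for all $T\ge 1$.

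*Case $1\le k<\infty$.* Write $\operatorname{var}(w)=\sum_j|w_{j+1}-w_j|$. This is the integral over $\theta\in[-1,1]$ of the number of consecutive pairs that $\theta$ separates. When $w$ is a pattern and $\theta$ is not one of its entries, that number is at most $k$. Therefore

$$\operatorname{var}(w)\le2k\quad\text{for every pattern }w. \tag{3}$$

Fix $T$. We will combine $T$ patterns and a constant into a vector that alternates $Tk$ times about zero.

Choose a pattern $u$ of length $k+1$ that alternates $k$ times about some $\theta_0$. Choose $\gamma>0$ with $|u_j-\theta_0|\ge3\gamma$ for all $j$, and set $\delta=(\gamma/T)(\gamma/2)^T$. Let $v\le2k$ be the supremum of the variations of patterns that contain $u$ as a subsequence. Take one such pattern $p\in P_\ell$ with $\operatorname{var}(p)\ge v-\delta$, and let $a$ and $b$ be its first and last entries.

At least one of the three levels $\theta_0-2\gamma,\ \theta_0,\ \theta_0+2\gamma$ is at distance at least $\gamma$ from both $a$ and $b$. Call it $\theta$. The entries of $u$ still alternate about $\theta$, at distance at least $\gamma$, and in particular $|\theta|\le1$. Put

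$$\beta=\frac{b-\theta}{a-\theta},\qquad\text{so that}\qquad \frac\gamma2\le|\beta|\le\frac2\gamma .$$

Divide $\{1,\dots,T\ell\}$ into $T$ consecutive blocks of length $\ell$. By (b) there is, for each $t$, a pattern $p^t\in P_{T\ell}$ that equals $p$ on block $t$. Since $p^t$ contains $u$, its variation is at most $\operatorname{var}(p)+\delta$. Its entries to the left of block $t$ are therefore within $\delta$ of $a$, and those to the right are within $\delta$ of $b$. Define

$$h=\sum_{t=1}^T\beta^t(p^t-\theta)-\sum_{t=2}^T\beta^t(a-\theta). \tag{4}$$

Consider block $j$. Up to an error of $\delta|\beta|^t$, a term of the first sum with $t<j$ equals $\beta^t(b-\theta)=\beta^{t+1}(a-\theta)$ there. Up to the same error, a term with $t>j$ equals $\beta^t(a-\theta)$. Together these values cancel the second sum. So on block $j$ we have, entry by entry,

$$\bigl|h-\beta^j(p-\theta)\bigr|\le\delta\sum_{t\ne j}|\beta|^t\le(T-1)\,\delta\,(2/\gamma)^T|\beta|^j<\gamma|\beta|^j .$$

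Hence $h$ has strictly alternating signs on the copy of $u$ in each block. Along the union of these copies it changes sign at least $Tk$ times. Select $Tk+1$ positions on which its signs $\sigma_1,\dots,\sigma_{Tk+1}$ alternate, and give them the distribution

$$D=\frac{(1,2,2,\dots,2,1)}{2Tk}.$$

By (3), every pattern $w$ of length $Tk+1$ satisfies

$$\sum_jD_j\sigma_jw_j=\frac1{2Tk}\sum_{j=1}^{Tk}\sigma_j(w_j-w_{j+1})\le\frac{\operatorname{var}(w)}{2Tk}\le\frac1T. \tag{5}$$

The restrictions of the $p^t$ to the selected positions are patterns, so (c) gives $\epsilon_T(\mathcal F)\le1/T$. □

**Proof of Corollary 3.2:** Let $t\ge3$, and let $h$ be a $(t-2)$-term function with no zero on $S$. The master $F=-\lambda h$ uses at most $t-1$ base functions. For large $\lambda$, the residual $g-F$ has the signs of $h$ on $S$. So $\gamma_t\le\epsilon_{t-2}(\mathcal F)\le1/(t-2)$. The product is therefore at least $(5/6)^2(1-\pi^2/36)>1/2$. □

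### 4.2. Performance of SquareLev.C and ExpLev

For classifiers the construction above is exact, and the hard distribution is the one that the algorithms themselves use first. We start both algorithms from $F=0$ and use the following facts from Duffy and Helmbold (2002).

SquareLev.C adds $\alpha f$ to the master, with $\alpha=\sum_ir_if(x_i)/\sum_if(x_i)^2$.

ExpLev has parameters $\eta$ and $\epsilon_{max}$. It sets $s=\ln(m)/\eta$ and iterates while $\max_i|r_i|>\eta$. Its potential is $\Phi=\sum_i(e^{sr_i}+e^{-sr_i}-2)$. Let $\hat\epsilon\ge0$ be the minimum of $\epsilon_{max}$ and the edge (1) of the base function, which is negated if necessary. Their Theorem 4.10 states that if $m\ge3$ and $\Phi\ge m+1/m-2$, then the step size $\alpha\ge0$ and the new potential $\Phi'$ satisfy

$$\alpha\le\frac1{2s}\ln\frac{1+\hat\epsilon}{1-\hat\epsilon},\qquad \Phi'\le\left(1-\frac{\hat\epsilon^2}6\right)\Phi. \tag{6}$$

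**Theorem 4.3.** *Let $\mathcal F$ be an infinite class of $\{-1,1\}$-valued functions with finite VC-dimension, and let $T\ge1$. There are a $T$-term target and arbitrarily large samples, with repeated points and labels in $\{-1,1\}$, such that for every base learner returning functions in $\mathcal F$:*

*(i) After $t$ iterations, the mean squared sample error of SquareLev.C is at least $1-4t/T^2$.*

*(ii) If $\eta\le1/2$ and $\epsilon_{max}\le1/2$, then ExpLev needs at least $T^2\ln(m)/(44\eta)$ iterations to reach $\max_i|r_i|\le\eta$.*

*If $1\in\mathcal F$ and the base learner maximizes the edge, then SquareLev.C reaches error $1/2$ on these samples within $28T^2$ iterations.*

**Proof:** An infinite class of classifiers distinguishes infinitely many points, so Lemma 4.1 applies. All the sets $Q(I)$ consist of sign vectors, so $Q(I)=P_\ell$ for $|I|=\ell$ once $\min I$ is large. The number $k$ in the preceding proof is finite because the VC-dimension is finite. It is positive because the points are distinguished.

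Let $p$ be an alternating sign pattern of length $k+1$, take $\theta=0$, and place $p$ in $T$ blocks as before. No pattern has more than $k$ sign changes, so $p^t$ equals $a$ to the left of block $t$ and $b$ to the right. Also $\beta=\pm1$. Hence the vector (4) equals $\pm p$ on every block. Realizing the $p^t$ by base functions gives a target

$$g=c_0+\sum_{t=1}^T\pm f_t,\qquad |c_0|\le T-1 .$$

Form a sample from the $Tk+1$ selected points with multiplicities $(1,2,\dots,2,1)$, or any multiple of these, so that $m\ge3$. Write $\langle u,v\rangle=\frac1m\sum_iu_iv_i$, with norm $\|\cdot\|$. Then $\|y\|=\|f\|=1$, and (5) gives

$$|\langle y,f\rangle|\le1/T\quad\text{for all }f\in\mathcal F. \tag{7}$$

(i) An iteration with step $\alpha_j$ lowers the error by $\alpha_j^2$. The total decrease $\Delta=\sum_{j\le t}\alpha_j^2$ satisfies

$$\Delta=2\langle y,F\rangle-\|F\|^2\le\frac2T\sum_{j\le t}|\alpha_j|\le\frac2T\sqrt{t\Delta}.$$

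Thus $\Delta\le4t/T^2$.

(ii) Suppose that the goal is first reached after $\tau$ iterations. Each of them starts with some $|r_i|>\eta$, and hence with $\Phi\ge m+1/m-2\ge4m/9$. So (6) applies to all of them. The initial potential is at most $me^s$. Apply (6) to the first $\tau-1$ iterations, and use $\hat\epsilon_\tau\le1/2$ and $s>2$, to get

$$\sum_{j\le\tau}\hat\epsilon_j^2\le6s+6\ln(9/4)+\tfrac14\le9s .$$

For $\hat\epsilon_j\le1/2$, the first part of (6) gives $\alpha_j\le1.1\,\hat\epsilon_j/s$. At the end $\langle y,F\rangle\ge1-\eta\ge1/2$. So (7) and the Cauchy–Schwarz inequality give

$$\frac T2\le\sum_{j\le\tau}\alpha_j\le3.3\sqrt{\tau/s}.$$

Therefore $\tau\ge sT^2/44$.

For the last claim we use the coefficient-sum argument of DeVore and Temlyakov (1996). Let $W_j=2T+\alpha_1+\dots+\alpha_j$. After $j$ iterations the residual $r$ is a combination of base functions whose absolute coefficients sum to at most $W_j$. While the error exceeds $1/2$, we therefore have

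$$\alpha_{j+1}=\max_f\langle r,f\rangle\ge\frac{\|r\|^2}{W_j}>\frac1{2W_j}.$$

It follows that $W_{j+1}^2\ge W_j^2+1$ and that $\alpha_{j+1}^2\ge\alpha_{j+1}/(2W_j)\ge\frac12\ln(W_{j+1}/W_j)$. If the error still exceeds $1/2$ after $t$ iterations, then

$$\frac12>\sum_{j\le t}\alpha_j^2\ge\frac14\ln\left(1+\frac t{4T^2}\right),$$

which forces $t<28T^2$. □

### 4.3. Finite samples

The consistent labelings of a sample correspond to the chambers of a hyperplane arrangement in $V$. A large guaranteed edge means that each chamber contains a point of $K_S$ far from all of its walls. We show that the walls have too much Gaussian surface area for this.

**Theorem 4.4.** *Let $S$ consist of $m$ non-proportional points on which $\mathcal F$ spans $n$ dimensions. Then*

$$\epsilon_{span}(S)\le\sqrt{\frac nm}\;\epsilon_{noise}(S). \tag{8}$$

*Consequently $\epsilon_{span}(S)\le\sqrt{\pi/2}\;n/m$. If $\mathcal F$ has pseudo-dimension at most $q$, where $q\ge1$, then also $\epsilon_{span}(S)\le C_0\sqrt{qn}/m$ for an absolute constant $C_0$.*

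**Proof:** We use the standard dot product on $\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto $V$, and let $a_i=\Pi e_i$. Then $v_i=a_i\cdot v$ for $v\in V$, and

$$\sum_i\|a_i\|_2^2=\operatorname{tr}\Pi=n .$$

Since the points are non-proportional, the sets $H_i=\{v\in V:v_i=0\}$ are $m$ distinct hyperplanes of $V$. Their chambers $R$ correspond to the consistent labelings $\sigma^R$.

Put $\epsilon=\epsilon_{span}(S)\ge0$. By (2), each chamber has a vector $z^R\in K_S\subseteq V$ with $\sigma_i^Rz_i^R\ge\epsilon$ for all $i$.

Let $\varphi$ be the standard Gaussian density on $V$, so that $\nabla\varphi(v)=-v\,\varphi(v)$. On a facet of $R$ lying in $H_i$, the inward unit normal is $\sigma^R_ia_i/\|a_i\|_2$. Apply the divergence theorem to the rapidly decaying field $\varphi z^R$ on the polyhedral cone $R$. It gives

$$\int_R(v\cdot z^R)\,\varphi(v)\,dv=\sum_i\frac{\sigma_i^Rz_i^R}{\|a_i\|_2}\int_{\overline R\cap H_i}\varphi\ \ge\ \epsilon\sum_i\frac1{\|a_i\|_2}\int_{\overline R\cap H_i}\varphi, \tag{9}$$

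where the integrals over $\overline R\cap H_i$ are $(n-1)$-dimensional.

Now sum (9) over the chambers. On the left, $v\cdot z^R\le\sup_fv\cdot f$. The vector $\Pi\xi$ has density $\varphi$, and $\Pi\xi\cdot f=\xi\cdot f$. So the left sides sum to at most $\mathbf E\sup_f\xi\cdot f$.

On the right, almost every point of $H_i$ lies on no other $H_j$, and so lies in the closures of exactly two chambers. Moreover $\int_{H_i}\varphi=(2\pi)^{-1/2}$. Therefore

$$\mathbf E\sup_f\xi\cdot f\ \ge\ \epsilon\sqrt{\frac2\pi}\sum_i\frac1{\|a_i\|_2}\ \ge\ \epsilon\sqrt{\frac2\pi}\;m\sqrt{\frac mn}.$$

The last step is Jensen's inequality for $u\mapsto u^{-1/2}$. Dividing by $\mathbf E\sum_i|\xi_i|=m\sqrt{2/\pi}$ proves (8).

For the second claim, note that $\mathbf E\sup_f\xi\cdot f\le\sqrt m\,\mathbf E\|\Pi\xi\|_2\le\sqrt{mn}$.

For the third, we use the standard estimate $\mathbf E\sup_f\xi\cdot f=O(\sqrt{qm})$ for $[-1,1]$-valued classes of pseudo-dimension at most $q$. It follows from the entropy integral of Dudley (1967) and the packing bound of Haussler (1995). □

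**Proof of Corollary 3.4:** Take $C=C_0^2$, with $C_0\ge1$. Suppose that $\mathcal F$ distinguishes a set $S$ of $m=\lfloor Cq/\epsilon^2\rfloor+1$ points. The space $V$ has a basis consisting of the constant $1$ and at most $m-1\le T$ other base functions. So every consistent labeling is a $T$-term labeling. Theorem 4.4 and $n\le m$ now give

$$\epsilon\le\epsilon_{span}(S)\le C_0\sqrt{q/m}<\epsilon,$$

a contradiction. □

## 5. Matching examples

We first show that the threshold $1/T$ cannot be lowered.

**Proposition 5.1.** *Let $\mathcal F$ be the class of $\{-1,1\}$-valued decision stumps on $\mathbb R$, including the two constants. Then $\epsilon_T(\mathcal F)=1/T$ for odd $T$, and $\epsilon_T(\mathcal F)\ge1/(T+1)$ for even $T$.*

**Proof:** A $T$-term labeling $\sigma$ of a sorted sample has $j\le T$ sign changes. At each change, take the stump that jumps there in the same direction. Then $\sigma$ is the sum of these $j$ stumps and the constant $(\sigma_{first}+\sigma_{last})/2$. This constant is $0$ for odd $j$ and $\pm1$ for even $j$.

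So $\sigma$ is a sum of at most $T$ base functions if $T$ is odd, and of at most $T+1$ if $T$ is even. Their average gives the lower bounds through (2). The upper bound is Theorem 4.2. □

The next example shows that the constant in (8) is exact, even when $m$ is much larger than $n$.

**Proposition 5.2.** *For all integers $d\ge1$ and $b\ge2$ there is an example with $n=2d$ and $m=bd$ in which both sides of (8) equal $\sin(\pi/(2b))$.*

**Proof:** Let $u_1,\dots,u_b\in\mathbb R^2$ be the unit vectors at angles $\pi j/b$. The lines orthogonal to them cut the plane into $2b$ equal sectors. Let $Z$ be the set of unit bisectors of these sectors. The points of $S$ are the pairs $(i,j)$ with $i\le d$ and $j\le b$. The base functions are

$$f(i,j)=z_i\cdot u_j,\qquad z_1,\dots,z_d\in Z .$$

They span $2d$ dimensions, and the points are non-proportional. A consistent labeling selects one sector for each $i$. The corresponding bisectors show that $\epsilon_{span}(S)\ge\sin(\pi/(2b))$.

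For each $i$, the vector $\sum_j\xi_{ij}u_j$ is Gaussian with covariance $(b/2)I$. Its expected length is $\sqrt{b/2}\sqrt{\pi/2}$. Its angle to the nearest bisector is independent of its length and uniform on $[-\pi/(2b),\pi/(2b)]$, with expected cosine $(2b/\pi)\sin(\pi/(2b))$. Multiplying these two expectations and dividing by $b\sqrt{2/\pi}$ gives

$$\epsilon_{noise}(S)=\sqrt{b/2}\,\sin(\pi/(2b)).$$

Since $n/m=2/b$, equality holds in (8). □

The last example matches the joint dependence on $q$, $n$ and $m$.

**Proposition 5.3.** *For all positive integers with $8\log_2(2n)\le q\le n\le m$, there is a class of pseudo-dimension at most $q$, spanning at most $n$ dimensions on a set $S$ of $m$ non-proportional points, with*

$$\epsilon_{span}(S)\ge\frac{\sqrt{qn}}{26\,m}.$$

**Proof:** Let $d=\lfloor n/2\rfloor\ge n/3$. Divide the points into $d$ blocks with sizes between $2$ and $\lceil m/d\rceil$. Identify each block with an equally spaced set running from $-1$ to $1$. For $w\in[-1,1]^{2d}$, let $f_w$ take the value $(w_{2i-1}+w_{2i}u)/2$ at the point $u$ of block $i$.

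Any labeling with at most one sign change per block is the sign of some $f_w$ with

$$\min_S|f_w|\ge\frac d{2m}\ge\frac n{6m}. \tag{10}$$

To see this, use $\pm1/2$ on a block with no sign change. On the other blocks use $\pm(u-\theta)/2$, with $\theta$ in the middle of the gap where the sign changes. Each gap has length at least $2d/m$.

We now replace the cube by a small set. Let $k=\lfloor q/2\rfloor\ge q/3$, and divide the $2d$ coordinates into $k$ groups of size at most $2n/k$. Let $\omega\in\{-1,1\}^{2d}$ have four-wise independent unbiased coordinates and take at most $(2n)^4$ values. Such a vector is obtained by taking one bit of each value of a random polynomial of degree at most three over a field of order $2^r\in[n,2n)$ (see Alon, Babai, & Itai, 1986).

Let $W$ consist of all vectors obtained from a value of $\omega$ by negating any collection of groups. Then $W=-W$ and $|W|\le2^k(2n)^4\le2^q$.

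For $v\in\mathbb R^{2d}$ and a group $G$, the variable $Y=\sum_{j\in G}\omega_jv_j$ has $\mathbf EY^2=\|v_G\|_2^2$ and $\mathbf EY^4\le3\|v_G\|_2^4$. As in the fourth moment method (Berger, 1997), Hölder's inequality gives

$$\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{3/2}}{(\mathbf EY^4)^{1/2}}\ge\frac{\|v_G\|_2}{\sqrt3}$$

whenever $v_G\neq0$. Choosing the best sign for each group, we obtain

$$\max_{w\in W}w\cdot v\ \ge\ \sum_G\frac{\|v_G\|_2}{\sqrt3}\ \ge\ \sqrt{\frac k{6n}}\,\|v\|_1\ \ge\ \lambda\|v\|_1,\qquad\lambda=\sqrt{\frac q{18n}} .$$

So the convex hull of $W$ contains $\lambda[-1,1]^{2d}$.

Take $\mathcal F=\{f_w:w\in W\}$. Its pseudo-dimension is at most $\log_2|W|\le q$. Its span consists of the functions that are affine on each block. Hence the points are non-proportional, and consistent labelings change sign at most once per block. By (2) and (10),

$$\epsilon_{span}(S)\ge\frac{\lambda n}{6m}\ge\frac{\sqrt{qn}}{26\,m}. \qquad □$$

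## 6. Conclusions

Knowing that labels are the signs of a linear combination gives a base learner little protection against hard distributions. Among classes of finite pseudo-dimension that distinguish infinitely many points, none guarantees more than stumps on the line do for odd $T$. The squared guarantees of any such class have a finite sum. On a finite set of non-proportional points, the worst consistent labeling and distribution are at least as hard as Gaussian noise.

These results have limits. They concern relabeling by signs, and they do not bound the correlation edge used by SquareLev.R. Theorem 4.3 applies to the algorithms' own runs, but only for classifiers. The hard distributions in Theorem 4.4, and in Theorem 4.2 for real-valued classes, need not be ones that a given algorithm creates. Finally, the Ramsey argument gives no useful bound on how many points must be searched to find a hard sample.

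The question raised by Duffy and Helmbold therefore has no answer in the form of a distribution-free assumption on residual signs that would make their progress bound converge for such a class. A condition that does so must also restrict the distributions or the masters that arise.

## Appendix A: Technical Lemma

**Proof of Lemma 4.1:** Start with any infinite sequence of points distinguished by $\mathcal F$. The non-empty compact subsets of $[-1,1]^\ell$ form a compact metric space under the Hausdorff distance. For each $j$, this space can be partitioned into finitely many pieces of diameter at most $1/j$. Color each $\ell$-element index set $I$ by the piece containing $Q(I)$.

Repeated use of the infinite Ramsey theorem gives infinite index sets $N_1\supseteq N_2\supseteq\cdots$ with the following property. For every $\ell\le j$, the sets $Q(I)$ with $I\subseteq N_j$ and $|I|=\ell$ are within $1/j$ of one another.

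Choose increasing indices $n_j\in N_j$, keep only the points $x_{n_j}$, and renumber them. For fixed $\ell$ and $j\ge\ell$, all the sets $Q(I)$ with $|I|=\ell$ and $\min I\ge j$ are now within $1/j$ of one another. By completeness they converge to a compact set $P_\ell$. This proves (a).

For (b), fix $\ell$ of the $L$ positions. The projection of $Q(I)$ onto these positions is $Q(I')$, where $I'$ is the corresponding subset of $I$. Projection does not increase Hausdorff distance. Letting $\min I\to\infty$ shows that $P_L$ projects onto $P_\ell$.

For (c), take $I$ with $|I|=\ell$ and $\min I$ large. By (a), there are $f_1,\dots,f_T\in\mathcal F$ whose values on these points are so close to $p^1,\dots,p^T$ that $c_0+\sum_tc_tf_t$ has sign vector $\sigma$. Thus $\sigma$ is a $T$-term labeling of these points, and

$$\max_{w\in Q(I)}\sum_jD_j\sigma_jw_j\ge\epsilon_T(\mathcal F).$$

The left side is continuous in $Q(I)$ for the Hausdorff distance, so the inequality passes to $P_\ell$. □
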